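\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\unit}{\mathbb{I}}
\newcommand{\eps}{\epsilon}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\echi}{\eta_{\chi^2}}

\title{Approximate tensorization of the strong data processing inequality\\ for the quantum relative entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

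\begin{document}
\maketitle

\begin{abstract}
The strong data processing inequality (SDPI) constant of a channel is the largest fraction of the relative entropy to a reference state that can survive the channel. For a product of classical channels it is the largest constant of a factor. For quantum channels this identity was recently shown to fail. We prove that it holds approximately, with a loss controlled by the local dimension. If $N$ quantum channels with input and output dimensions at most $d$ have SDPI constants at most $1-\gamma$ at full-rank reference states, then their tensor product has SDPI constant at most $1-c\gamma^2/\log d$ at the product state, where $c>0$ is universal. The bound depends neither on $N$ nor on the spectra of the reference states. It needs no symmetry, and it covers channels whose complete SDPI constant equals one. As a consequence, independent noise that strictly contracts the trace distance on each site removes a fixed fraction of the total correlation of every multipartite state.
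\end{abstract}

\section{Introduction}

The quantum relative entropy $D(\rho\|\sigma)=\tr\rho(\log\rho-\log\sigma)$ cannot increase under a quantum channel $\cE$. For a full-rank state $\sigma$, the \emph{SDPI constant}
\begin{equation}
\eta(\cE,\sigma):=\sup_{\rho\neq\sigma}\frac{D(\cE(\rho)\|\cE(\sigma))}{D(\rho\|\sigma)}
\end{equation}
measures by how much it must decrease. The pair $(\cE,\sigma)$ satisfies a strong data processing inequality when $\eta(\cE,\sigma)<1$.

Applications usually involve many subsystems that are exposed to independent noise, and one wants to control the whole system from single-site data. Classically this can be done exactly, because the constant of a product is the maximum of the local constants \cite{AG,Rag}. Cao and Lu \cite{CL} proved the same tensorization property for all quantum channels and the divergence
\begin{equation}
\chi^2(\rho\|\sigma):=\tr\big[(\rho-\sigma)\sigma^{-1/2}(\rho-\sigma)\sigma^{-1/2}\big],
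\end{equation}
whose SDPI constant we denote by $\echi(\cE,\sigma)$. They asked about the relative entropy, and the question was raised again in \cite{HRS}. Cao \cite{Cao} has since shown that exact tensorization fails for the relative entropy. This leaves the question that matters for applications: if each factor contracts the relative entropy, must the product contract it, on all entangled inputs, by an amount that can be read off from the local constants?

Our main result answers this question affirmatively.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. For $1\le j\le N$, let $\cE_j$ be a quantum channel whose input and output dimensions lie between $2$ and $d$, and let $\sigma_j$ and $\tau_j:=\cE_j(\sigma_j)$ be full-rank states. Put
\[
\eta_*:=\max_j\eta(\cE_j,\sigma_j),\qquad
\eta_\otimes:=\eta(\cE_1\otimes\cdots\otimes\cE_N,\ \sigma_1\otimes\cdots\otimes\sigma_N).
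\]
\begin{enumerate}[(i)]
\item Without further assumptions,
\begin{equation}\label{eq:main}
\frac{(1-\eta_*)^2}{C\log d}\ \le\ 1-\eta_\otimes\ \le\ 1-\eta_* .
\end{equation}
\item If $\tau_j\ge\lambda\unit$ for all $j$, where $\lambda>0$, then also
\begin{equation}\label{eq:main2}
1-\eta_\otimes\ \ge\ \frac{1-\max_j\echi(\cE_j,\sigma_j)}{C\log(1/\lambda)}\ \ge\ \frac{1-\eta_*}{2C\log(1/\lambda)} .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}[(i)]
\item Part (i) is the principal statement. For qubit channels it gives $1-\eta_\otimes\ge c(1-\eta_*)^2$ with an absolute constant, however close the reference states are to being pure. This uniformity allows the reference states to depend on the input, as they do in \S~\ref{sec:corr}.
\item The first inequality in \eqref{eq:main2} is optimal up to the value of $C$; see \S~\ref{sec:Z}. We do not know whether the square and the factor $\log d$ in \eqref{eq:main} are necessary.
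\end{enumerate}
\end{remark}

The classical proof conditions on all sites but one. In the quantum setting the other sites form a quantum reference system instead, and in its presence a noisy channel may remove an arbitrarily small fraction of the conditional relative entropy (\S~\ref{sec:AD}). Our proof therefore has three other ingredients. First, the entropy lost at a site controls a Hellinger-type measure $Q$ of the deviation of that site from its reference state (Lemma~\ref{lem:lossQ}). Errors of order $Q$ are thus affordable. Second, up to such errors the entropy has an explicit expansion (Lemmas~\ref{lem:second} and~\ref{lem:site}). The expansion isolates the part caused by the small eigenvalues of the local reference state, and the single-site SDPI forces this part to contract for every reference system. Third, these parts, together with the quantities $Q$, control the entire relative entropy (Lemma~\ref{lem:entropy}).

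\subsection*{Related techniques for product channels}

One established route is the \emph{complete} SDPI of Gao and Rouz\'e \cite{GR}, which includes a reference system in the definition and tensorizes. It holds for primitive channels with GNS detailed balance \cite{GR,GJLL}; see \cite{GW2,HGNW} for recent developments. This route cannot give Theorem~\ref{thm:main}, since the complete constant of the amplitude damping channel equals one.

A second route uses hypercontractivity and logarithmic Sobolev inequalities. Bounds independent of $N$ are known for products of reversible or doubly stochastic semigroups \cite{TPK,MSW,BDR,DGOYZ}. Gao and Wang \cite{GW1} derive entropy contraction from hypercontractivity for channels preserving a state, and tensorization for qubit models is used in \cite{BM}. Theorem~\ref{thm:main}(ii) belongs to this circle of ideas, and its classical version goes back to Miclo \cite{Mic}. Logarithmic Sobolev constants, however, degenerate like $1/\log(1/\lambda)$ even for the semigroup that replaces its input by the reference state at unit rate. Part (i) has to avoid this loss.

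\subsection*{Contribution}

\begin{enumerate}[(i)]
\item We prove approximate tensorization for arbitrary finite-dimensional channels, uniformly in the reference states. To the best of our knowledge, no bound on $1-\eta_\otimes$ in terms of $\eta_*$ and $d$ alone was known, even for $d=2$.
\item We prove two tools that may be useful elsewhere. One is a second-order formula for the entanglement entropy with a dimension-free error. The other is an entropy inequality for product states whose constants do not involve their spectra.
\item We show that $\cE^{\otimes N}$ contracts the total correlation, uniformly over all states and all $N$, if and only if $\cE$ strictly contracts the trace distance. We also show that exponential rates of entropy decay of quantum Markov semigroups with full-rank invariant states tensorize up to a factor $O(\log d)$ and a prefactor $2$.
\end{enumerate}

The tools are developed in \S~\ref{sec:prelim}, and Theorem~\ref{thm:main} is proved in \S~\ref{sec:proof}. The two consequences are derived in \S~\ref{sec:corr}. Two qubit examples follow in \S~\ref{sec:examples}, and open questions in \S~\ref{sec:outlook}.

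\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Notations.} All Hilbert spaces are finite-dimensional and logarithms are natural. Identity factors are usually omitted. We write $S$ for the von Neumann entropy, $\norm{\cdot}$ for the Euclidean or Hilbert--Schmidt norm, and $\norm{\cdot}_\infty$ for the operator norm. Left and right multiplication by $P$ are $L_P$ and $R_P$. For a vector $v$ in a tensor product, $v_K$ is the marginal of $\ket v\bra v$ on the factor $K$. For a singular $P\ge0$, the number $\bra v\log P\ket v$ is the limit of $\bra v\log(P+\eps)\ket v$ as $\eps\downarrow0$. We use the operator monotonicity of the logarithm without comment. The letter $C$ and the symbol $O(\cdot)$ refer to universal constants, which may change from line to line.

Throughout this section, $\cE$ is a channel from a system $A$ to a system $B$, and $\sigma$ and $\tau=\cE(\sigma)$ are full-rank states.

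\subsection{The entropy lost at one site}

Let $U$ be an arbitrary further system and let $\rho$ be a state on $UA$. Define
\begin{align}
F_\sigma(\rho)&:=\tr\rho\,(\log\rho-\unit_U\otimes\log\sigma),\\
\Delta_{\cE}(\rho)&:=F_\sigma(\rho)-F_\tau(\cE(\rho)),\\
Q_\sigma(\rho)&:=1-\big\|\tr_A\big[(\unit_U\otimes\sqrt\sigma)\sqrt\rho\,\big]\big\|^2 .
\end{align}
For every full-rank state $\nu$ on $U$ we have
\begin{equation}\label{eq:loss}
\Delta_\cE(\rho)=D(\rho\|\nu\otimes\sigma)-D(\cE(\rho)\|\nu\otimes\tau)\ge0 .
\end{equation}
The number $Q_\sigma(\rho)$ is the squared distance from $\sqrt\rho$ to the subspace of matrices of the form $x\otimes\sqrt\sigma$.

\begin{lemma}\label{lem:mono}
Neither $\Delta_\cE(\rho)$ nor $Q_\sigma(\rho)$ increases when a channel is applied to $U$.
\end{lemma}

\begin{proof}
Dilate $\cE$ to an isometry from $A$ to $BE$. Then $\Delta_\cE(\rho)$ equals $S(UB)-S(UBE)$ plus a function of $\rho_A$, so the first claim is strong subadditivity \cite{LR}. The partial trace in the definition of $Q_\sigma$ is positive semidefinite. Hence $\sqrt{1-Q_\sigma(\rho)}=\max_\nu\tr\sqrt\rho\sqrt{\nu\otimes\sigma}$, where $\nu$ ranges over states on $U$. The quantity $\tr\sqrt\rho\sqrt{\rho'}$ does not decrease under channels \cite{Petz}, which gives the second claim.
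\end{proof}

Consider the map $\mathscr V(X):=\tau^{-1/4}\cE(\sigma^{1/4}X\sigma^{1/4})\tau^{-1/4}$. It preserves Hermiticity and satisfies $\mathscr V(\sqrt\sigma)=\sqrt\tau$ and $\mathscr V^\dagger(\sqrt\tau)=\sqrt\sigma$. The substitution $\rho-\sigma=\sigma^{1/4}X\sigma^{1/4}$ shows that $\echi(\cE,\sigma)$ is the squared norm of $\mathscr V$ on the orthogonal complement of $\sqrt\sigma$. The next lemma repeats the argument of \cite[Lemma 12]{CL}.

\begin{lemma}\label{lem:petz}
We have $\echi(\cE,\sigma)^2\le\eta(\cE,\sigma)$. In particular, $1-\echi(\cE,\sigma)\ge\frac12(1-\eta(\cE,\sigma))$.
\end{lemma}

\begin{proof}
Choose a Hermitian eigenvector $X\perp\sqrt\sigma$ of $\mathscr V^\dagger\mathscr V$ with eigenvalue $\echi$, and put $H=\sigma^{1/4}X\sigma^{1/4}$. The Petz channel $\mathcal R(\cdot)=\sigma^{1/2}\cE^\dagger(\tau^{-1/2}\cdot\tau^{-1/2})\sigma^{1/2}$ satisfies $\mathcal R\cE(\sigma+sH)=\sigma+s\echi H$. Therefore $D(\sigma+s\echi H\|\sigma)\le\eta D(\sigma+sH\|\sigma)$. Compare the terms of order $s^2$ as $s\to0$.
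\end{proof}

The following bound holds in the presence of any reference system. The analytic family in its proof is of the kind used in \cite{Bei,Wil}.

\begin{lemma}\label{lem:lossQ}
For every state $\rho$ on $UA$,
\begin{equation}
\Delta_\cE(\rho)\ \ge\ \frac\pi4\,\big(1-\echi(\cE,\sigma)\big)\max\big\{Q_\sigma(\rho),\,Q_\tau(\cE(\rho))\big\}.
\end{equation}
\end{lemma}

\begin{proof}
By continuity we may assume that $\rho$, and hence $\omega=\cE(\rho)$, has full rank. The entire function
\[
g(z):=\tr\Big[\omega^z\,\tau^{-z/2}\,\cE\big(\sigma^{z/2}\rho^{1-z}\sigma^{z/2}\big)\,\tau^{-z/2}\Big]
\]
is bounded on the strip $0\le\operatorname{Re}z\le1$. On the left edge $|g|\le1$, because $\mathrm{id}_U\otimes\cE$ contracts the trace norm. On the right edge $|g|\le1$, because $X\mapsto\tau^{-1/2}\cE(\sigma^{1/2}X\sigma^{1/2})\tau^{-1/2}$ is unital and completely positive, and so contracts the operator norm. Thus $h=1-\operatorname{Re}g$ is a nonnegative harmonic function on the strip.

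The map $z\mapsto\tan(\pi z/2)$ takes the open strip conformally onto the right half-plane. Harnack's inequality there gives $h(s)\ge\tan(\pi s/2)\,h(1/2)$ for $0<s<1/2$. Since $g(0)=1$ and $g'(0)=-\Delta_\cE(\rho)$, letting $s\to0$ yields
\[
\Delta_\cE(\rho)\ge\frac\pi2\Big(1-\big\langle\sqrt\omega,(\mathrm{id}_U\otimes\mathscr V)\sqrt\rho\big\rangle\Big).
\]
Write $Q=Q_\sigma(\rho)$ and $Q'=Q_\tau(\omega)$. By the properties of $\mathscr V$, the inner product is at most
\[
\sqrt{(1-Q)(1-Q')}+\sqrt{\echi QQ'}\le\sqrt{1-(1-\echi)Q}\le1-\tfrac12(1-\echi)Q ,
\]
where we used the Cauchy--Schwarz inequality. The same bound holds with $Q'$ in place of $Q$.
\end{proof}

\subsection{A second-order formula for the entropy}

For a rectangular matrix $X$ and matrices $P,M\ge0$ of matching sizes, let
\begin{equation}
\Theta(X):=\tr XX^\dagger\log XX^\dagger,\qquad
\Lambda(X;P,M):=\big\langle X,\log(L_P+R_M)X\big\rangle .
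\end{equation}
The quadratic form $\Lambda(\,\cdot\,;P,M)$ is increasing in $P$ and in $M$. The function $\Theta$ is continuously differentiable, and its derivative at $Z$ in the direction $Y$ is $\Theta'(Z)Y=2\operatorname{Re}\langle Y,(\log ZZ^\dagger+1)Z\rangle$.

\begin{lemma}\label{lem:stab}
Let $J\ge0$. If $XX^\dagger\le P$, then $\Lambda(X;P+J,M)\le\Lambda(X;P,M)+\tr J$. If $X^\dagger X\le M$, then $\Lambda(X;P,M+J)\le\Lambda(X;P,M)+\tr J$.
\end{lemma}

\begin{proof}
The two statements are exchanged by taking adjoints, so we prove the first. We may assume $P>0$. With $\Pi_m$ the spectral projections of $M$, we have $\Lambda(X;P,M)=\sum_m\tr X\Pi_mX^\dagger\log(P+m)$. Operator concavity of the logarithm gives
\[
\log(P+J+m)-\log(P+m)\le\int_m^\infty(P+s)^{-1}J(P+s)^{-1}\ud s\le T,
\]
where $T$ is the same integral taken over $(0,\infty)$. The increase of $\Lambda$ is therefore at most $\tr XX^\dagger T\le\tr PT=\tr J$.
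\end{proof}

In the next lemma the perturbation $Y$ need not be small. The three matrices $ZZ^\dagger$, $Z^\dagger Z$ and $Y^\dagger Y$ play roles similar to the row, column and diagonal terms of the noncommutative Rosenthal inequality \cite{JX}.

\begin{lemma}\label{lem:second}
For all matrices $Z,Y$ of the same size,
\begin{equation}
\Big|\Theta(Z+Y)-\Theta(Z)-\Theta'(Z)Y-\Lambda\big(Y;ZZ^\dagger,Z^\dagger Z+Y^\dagger Y\big)\Big|\le31\norm Y^2 .
\end{equation}
\end{lemma}

\begin{proof}
Pad with zeros to make the matrices square. We may assume that $Z$ is invertible: replace $|Z|$ by $(|Z|^2+\eps)^{1/2}$ in a unitary polar decomposition, and let $\eps\to0$ at the end. Put
\[
y=\norm Y^2,\quad P=ZZ^\dagger,\quad M=Z^\dagger Z+Y^\dagger Y,\quad b(X)=\Theta(Z+X)-\Theta(Z)-\Theta'(Z)X .
\]
Split $Y=Y_1+Y_2$, where
\[
Y_1=L_P(L_P+R_M)^{-1}Y,\qquad Y_2=R_M(L_P+R_M)^{-1}Y ,
\]
and set
\[
P'=P+Y_1Y_1^\dagger+Y_2Y_2^\dagger,\qquad M'=M+Y_1^\dagger Y_1+Y_2^\dagger Y_2 .
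\]
Note that $\tr(P'-P)=\tr(M'-M)=\norm{Y_1}^2+\norm{Y_2}^2\le y$.

\smallskip\noindent\emph{Step (I): estimates for $Y_1$ and $Y_2$.} We claim that
\begin{equation}\label{eq:oneside}
\Lambda(Y_1;P',M')\le\Lambda(Y_1;P',0)+\tfrac54y,\qquad
\Lambda(Y_2;P',M')\le\Lambda(Y_2;0,M')+\tfrac54y .
\end{equation}
From $\log(1+t)\le t$, $P'\ge P$ and $Y_1^\dagger P'^{-1}Y_1\le\unit$ we obtain
\[
\Lambda(Y_1;P',M')-\Lambda(Y_1;P',0)\le\tr Y_1^\dagger P'^{-1}Y_1M'\le\tr Y_1^\dagger P^{-1}Y_1M+y .
\]
The last trace equals $\langle Y,L_PR_M(L_P+R_M)^{-2}Y\rangle\le y/4$. The second inequality of \eqref{eq:oneside} follows in the same way with left and right exchanged.

We also have
\begin{equation}\label{eq:Y1}
Y_1Y_1^\dagger\le P .
\end{equation}
Indeed, $P^{-1/2}Y_1=\int_0^\infty P^{1/2}e^{-tP}\,(YM^{-1/2})\,M^{1/2}e^{-tM}\ud t$ and $\norm{YM^{-1/2}}_\infty\le1$. Since $\int_0^\infty Pe^{-2tP}\ud t=\frac12\unit$, and likewise for $M$, the Cauchy--Schwarz inequality gives $\norm{P^{-1/2}Y_1}_\infty\le\frac12$.

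\smallskip\noindent\emph{Step (II): passing from $(P,M)$ to $(P',M')$.} The quadratic form $a(X)=\Lambda(X;P',M')-\Lambda(X;P,M')$ is nonnegative. By \eqref{eq:Y1} and Lemma~\ref{lem:stab}, $a(Y_1)\le y$. By \eqref{eq:oneside}, $a(Y_2)\le\frac54y$. Hence $a(Y)\le2a(Y_1)+2a(Y_2)\le\frac92y$. Lemma~\ref{lem:stab} also gives $\Lambda(Y;P,M')\le\Lambda(Y;P,M)+y$. Thus
\begin{equation}\label{eq:step2}
0\le\Lambda(Y;P',M')-\Lambda(Y;P,M)\le6y .
\end{equation}

\smallskip\noindent\emph{Step (III): a convex function.} The set $\mathscr C=\{X:XX^\dagger\le4P',\ X^\dagger X\le4M'\}$ is convex and contains $\pm2Y_1$ and $\pm2Y_2$. We claim that
\[
e(X):=\Lambda(X;P',M')+6\norm X^2-b(X)
\]
is convex on $\mathscr C$. Let $\phi_\eps(t)=(t^2+\eps)\log(t^2+\eps)$, so that $\phi_\eps''(t)\le2\log(t^2+\eps)+6$. The function $\Theta$ is the pointwise limit of
\[
\Theta_\eps(T)=\tfrac12\tr\phi_\eps(\widetilde T),\qquad \widetilde T=\begin{pmatrix}0&T\\T^\dagger&0\end{pmatrix}.
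\]
In an eigenbasis of $\widetilde T$ with eigenvalues $t_k$, the second derivative of $\Theta_\eps$ at $T$ in the direction $H$ is
\[
\frac12\sum_{k,l}|\widetilde H_{kl}|^2\int_0^1\phi_\eps''\big(st_k+(1-s)t_l\big)\ud s\ \le\ 2\Lambda(H;TT^\dagger+\eps,T^\dagger T)+6\norm H^2 .
\]
Here we used $(st_k+(1-s)t_l)^2\le t_k^2+t_l^2$. For $T\in Z+\mathscr C$ and small $\eps$ we have $TT^\dagger+\eps\le10P'$ and $T^\dagger T\le10M'$. Since $2\log10+6<12$, the claim follows.

The value and the derivative of $e$ vanish at $0$, so $e\ge0$ on $\mathscr C$.

\smallskip\noindent\emph{Step (IV): an upper bound for $e(Y)$.} The function $T\mapsto\tr T\log T$ is convex on positive matrices. Together with Lemma~\ref{lem:stab}, this gives
\begin{align*}
\tfrac12\big(b(X)+b(-X)\big)&\ge\tr(P+XX^\dagger)\log(P+XX^\dagger)-\tr P\log P\\
&\ge\Lambda(X;P+XX^\dagger,0)\ \ge\ \Lambda(X;P',0)-y .
\end{align*}
The same argument on the right, with $\tr(M'-Z^\dagger Z)\le2y$, gives the lower bound $\Lambda(X;0,M')-2y$. Use the first bound for $X=2Y_1$ and the second for $X=2Y_2$. By Step (III) and \eqref{eq:oneside},
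\[
0\le e(Y)\le\sum_{k=1}^2\frac{e(2Y_k)+e(-2Y_k)}2\le10y+24\big(\norm{Y_1}^2+\norm{Y_2}^2\big)+3y\le37y .
\]
Hence $-31y\le b(Y)-\Lambda(Y;P',M')\le6y$, and \eqref{eq:step2} completes the proof.
\end{proof}

\subsection{Purified sites}

A \emph{site} is a pair of systems $A,\bar A$ with a unit vector $\Omega\in A\otimes\bar A$. We call $A$ its left system, $\bar A$ its right system, and $\alpha:=\Omega_A$ its reference state. We only consider vectors whose marginal on $A$ is supported in the support of $\alpha$, and functions of $\alpha$ are taken on that support.

Let $\psi\in U\otimes\bar U\otimes A\otimes\bar A$, where $U$ and $\bar U$ are arbitrary. Write
\begin{equation}\label{eq:decomp}
\psi=x\otimes\Omega+Y,\qquad Y=(\unit-\ket\Omega\bra\Omega)\psi,\qquad q:=\norm Y^2 ,
\end{equation}
and put
\begin{equation}
\xi:=x_U,\qquad M:=x_{\bar U}\otimes\Omega_{\bar A}+Y_{\bar U\bar A}.
\end{equation}
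The operators $\xi$, $\alpha$ and $M$ act on $U$, $A$ and $\bar U\bar A$ respectively, so they commute. Define
\begin{align}
F(\psi)&:=F_\alpha(\psi_{UA}),\\
F_0(\psi)&:=\tr\xi\log\xi+\bra Y\log(\xi+M)\ket Y,\\
W(\psi)&:=\bra Y\log(\xi+\alpha^{-1}M)-\log(\xi+M)\ket Y .
\end{align}
Let $Y_{s,m}$ be the component of $Y$ on which $\xi=s$ and $M=m$. It vanishes for $m=0$. Then
\begin{equation}\label{eq:W}
W(\psi)=\sum_{s\ge0,\,m>0}\bra{Y_{s,m}}w_{s/m}(\alpha)\ket{Y_{s,m}}\ge0,\qquad
w_r(t):=\log\frac{r+t^{-1}}{r+1}.
\end{equation}
The operator $w_r(\alpha)$ is a smooth version of the positive part of $-\log\alpha-\log(1+r)$.

The basic example is the canonical purification of a state $\rho$ on $UA$, in which $\psi$ and $\Omega$ are the vectorizations of $\sqrt\rho$ and $\sqrt\sigma$. In this case $F(\psi)=F_\sigma(\rho)$ and $q=Q_\sigma(\rho)$.

\begin{lemma}\label{lem:site}
For every site and every $\psi$, we have $|F(\psi)-F_0(\psi)-W(\psi)|\le31q$.
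\end{lemma}

\begin{proof}
Regard vectors as matrices across the cut $UA:\bar U\bar A$, so that $F(\psi)=\Theta(\psi)-\bra\psi\log\alpha\ket\psi$. Apply Lemma~\ref{lem:second} with $Z=x\otimes\Omega$, for which $ZZ^\dagger=\xi\otimes\alpha$. The terms without $Y$ add up to $\tr\xi\log\xi$. The terms linear in $Y$ add up to $2\operatorname{Re}\langle Y,((\log\xi+1)x)\otimes\Omega\rangle=0$. The remaining terms are $\bra Y\log(\xi\alpha+M)-\log\alpha\ket Y$ and an error of at most $31q$.
\end{proof}

A first consequence is a logarithmic Sobolev inequality that involves only those eigenvalues of the reference states that $Y$ visits. Its proof is an induction of the type familiar from hypercontractivity; compare \cite{TPK,RX}.

\begin{lemma}\label{lem:LSI}
Let $(A_j,\bar A_j,\Omega_j)$, $1\le j\le N$, be sites with reference states $\alpha_j$, and let $\psi$ be a unit vector in $\bigotimes_j(A_j\otimes\bar A_j)$. Let $0<\lambda\le1$. Suppose that each $Y_j=(\unit-\ket{\Omega_j}\bra{\Omega_j})\psi$ lies in the range of the spectral projection $\{\alpha_j\ge\lambda\}$. Then
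\begin{equation}
D\Big(\psi_{A_1\cdots A_N}\Big\|\bigotimes_j\alpha_j\Big)\le\Big(32+2\log\frac1\lambda\Big)\sum_j\norm{Y_j}^2 .
\end{equation}
\end{lemma}

\begin{proof}
We prove the inequality for unnormalized vectors, which may have an additional spectator factor, with the left side replaced by
\[
\Ent(\psi):=\tr\psi_{A_1\cdots A_N}\Big(\log\psi_{A_1\cdots A_N}-\sum_j\log\alpha_j\Big)-\norm\psi^2\log\norm\psi^2 .
\]
Both sides are homogeneous of degree two and vanish for $N=0$.

For the induction step, assume $\norm\psi=1$. Use \eqref{eq:decomp} at the last site, with $U=A_1\cdots A_{N-1}$, and assume $q>0$, since otherwise there is nothing to prove. Let $Y=\sum_k\sqrt{p_k}\,u_k\otimes v_k$ be a Schmidt decomposition across $UA_N:\bar U\bar A_N$. The compression of $\xi\alpha_N+M$ to the span of the vectors $u_k\otimes v_k$ is diagonal. Its entries $c_k$ satisfy $\sum_kc_k\le\tr\xi+\tr M\le2$. The operator Jensen inequality and the log-sum inequality give
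\[
\bra Y\log(\xi\alpha_N+M)\ket Y\le\sum_kp_k\log c_k\le\tr Y_{UA_N}\log Y_{UA_N}+q\log(2/q).
\]
The marginal $Y_{A_N}$ has rank at most $1/\lambda$. By the Araki--Lieb inequality, the last trace is at most $\tr Y_U\log Y_U+q\log(1/\lambda)$. Moreover, $-\bra Y\log\alpha_N\ket Y\le q\log(1/\lambda)$ and $\psi_U=\xi+Y_U$. Lemma~\ref{lem:site}, together with $\norm x\le1$, now gives
\[
\Ent(\psi)\le\Ent(x)+\Ent(Y)+\big(32+2\log(1/\lambda)\big)q .
\]
On the right, $x$ and $Y$ are regarded as vectors on the first $N-1$ sites, and all other factors are spectators. Both inherit the hypothesis. For $j<N$, their contributions to $\norm{Y_j}^2$ add, because $x\otimes\Omega_N$ and $Y$ lie in orthogonal subspaces of the last site. This closes the induction.
\end{proof}

\subsection{A drift condition}

The following operator inequality resembles the Foster--Lyapunov condition for Markov chains. It is linear in the state, and this will allow us to use it in the presence of a reference system.

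\begin{defn}
Let $0\le\theta\le1$ and $\beta\ge0$. The pair $(\cE,\sigma)$ has \emph{drift} $(\theta,\beta)$ if
\begin{equation}
\cE^\dagger\big(w_r(\tau)\big)\le\theta\,w_r(\sigma)+\beta\unit\qquad\text{for all }r\ge0 .
\end{equation}
\end{defn}

\begin{lemma}\label{lem:drift}
Every pair $(\cE,\sigma)$ has drift $\big(\eta(\cE,\sigma),\ 2+\log\dim B\big)$.
\end{lemma}

\begin{proof}
Let $\varphi$ be a state and $\alpha$ a full-rank state in dimension $n$, and put $\nu=(r\alpha+\varphi)/(r+1)$. We claim that
\begin{equation}\label{eq:mix}
\tr\varphi\,w_r(\alpha)-2-\log n\le(r+1)D(\nu\|\alpha)\le\tr\varphi\,w_r(\alpha).
\end{equation}
By continuity, take $r>0$. We have
\[
(r+1)D(\nu\|\alpha)-\tr\varphi\,w_r(\alpha)=-rD(\alpha\|\nu)+\tr\varphi\big[\log(r\alpha+\varphi)-\log(r\alpha+\unit)\big].
\]
Both terms on the right are nonpositive. The first is at least $-r\log(1+1/r)\ge-1$. For the second, apply Lemma~\ref{lem:stab} with $X=\sqrt\varphi$, $M=0$ and $J=\unit/n$:
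\[
\tr\varphi\log(r\alpha+\varphi)\ge\tr\varphi\log(r\alpha+\varphi+\unit/n)-1\ge\tr\varphi\log(r\alpha+\unit)-1-\log n .
\]
This proves \eqref{eq:mix}. Now apply the SDPI to the state $(r\sigma+\varphi)/(r+1)$, and use \eqref{eq:mix} at the input and at the output. Since $\varphi$ is arbitrary, the operator inequality follows.
\end{proof}

Let $V:A\to B\otimes E$ be a Stinespring isometry of $\cE$, and let $\cE^c=\tr_BV(\cdot)V^\dagger$ be the complementary channel. The isometry turns a site $(A,\bar A,\Omega)$ with reference state $\sigma$ into the site $(B,\bar AE,V\Omega)$ with reference state $\tau$. The vectors $\psi$ and $V\psi$ have the same $x$, $\xi$ and $q$.

\begin{lemma}\label{lem:channel}
Let $\ell=\dim E$.
\begin{enumerate}[(i)]
\item $F_0(V\psi)\le F_0(\psi)+q\log\ell$.
\item If $(\cE,\sigma)$ has drift $(\theta,\beta)$, then $W(V\psi)\le\theta W(\psi)+(\beta+\log\ell)q$.
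\item If $\cE^c-\delta\tr(\cdot)\unit_E$ is completely positive, where $0<\delta\le1$, then $F_0(V\psi)\ge F_0(\psi)-q\log(1/\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\zeta=\ket{x\otimes\Omega}\bra{x\otimes\Omega}+\ket Y\bra Y$. Then $M=\zeta_{\bar U\bar A}$, and the corresponding operator for $V\psi$ is $M_1=\cE^c(\zeta_{\bar U\bar AA})$. Since $M_1\ge0$ and $\tr_EM_1=M$, we have $M_1\le\ell\,M\otimes\unit_E$. This proves (i). Under the hypothesis of (iii) we have $M_1\ge\delta\,M\otimes\unit_E$, which proves (iii).

For (ii), fix eigenvalues $s$ of $\xi$ and $t$ of $\tau$. The function
\[
g(m)=\log\frac{s+m/t}{s+m}=\log\frac1t-\int_{st}^s\frac{\ud v}{v+m}
\]
is operator monotone and satisfies $g(\ell m)\le g(m)+\log\ell$. So we may replace $M_1$ by $M$ in $W(V\psi)$ at a cost of $q\log\ell$:
\[
W(V\psi)\le\sum_{s,m}\bra{Y_{s,m}}\cE^\dagger\big(w_{s/m}(\tau)\big)\ket{Y_{s,m}}+q\log\ell .
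\]
The drift condition and \eqref{eq:W} give (ii).
\end{proof}

\subsection{A comparison channel}

The quantity $W$ depends on the purification, and it has no evident monotonicity under channels on $U$. We replace it by the entropy loss of a channel that reduces $W$ by half and nearly preserves $F_0$.

\begin{lemma}\label{lem:G}
For every full-rank state $\tau$ in dimension $n\ge2$, there is a channel $\cG$ with an $n$-dimensional environment such that
\begin{enumerate}[(i)]
\item $\cG(\tau)$ has full rank and $(\cG,\tau)$ has drift $\big(\frac12,\log(8n^2)\big)$;
\item $\cG^c-\frac1{3n^2}\tr(\cdot)\unit$ is completely positive.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\tau=\sum_{a=1}^nt_a\ket a\bra a$ with $t_1\ge1/n$. Let $p_{11}=0$, let $p_{1e}=1/(n-1)$ for $e\ne1$, and let $p_{ae}=1/n$ for $a\ne1$. The output space of $\cG$ has an orthonormal basis consisting of $\ket0$ and the vectors $\ket{a,e}$ with $(a,e)\ne(1,1)$. Its Stinespring isometry is
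\[
\ket a\longmapsto\frac1{\sqrt2}\ket0\otimes\ket a_E+\frac1{\sqrt2}\sum_e\sqrt{p_{ae}}\,\ket{a,e}\otimes\ket e_E .
\]
For an output vector $v$ with coordinates $v_0$ and $v_{ae}$, where $v_{11}:=0$, put
\[
\Sigma:=2\bra v\cG(\tau)\ket v=\sum_{a,e}t_a\big|\delta_{ae}v_0+\sqrt{p_{ae}}\,v_{ae}\big|^2 .
\]
The term with $a=e=1$ gives $|v_0|^2\le n\Sigma$. It follows that $\sum t_ap_{ae}|v_{ae}|^2\le2\Sigma+2|v_0|^2\le3n\Sigma$. Therefore
\[
\cG(\tau)\ge\frac{T}{8n^2},\qquad T:=\ket0\bra0+\sum_{(a,e)\ne(1,1)}t_a\ket{a,e}\bra{a,e}.
\]
Thus $w_r(\cG(\tau))\le w_r(T)+\log(8n^2)$. Since $w_r(1)=0$, we have $\cG^\dagger(w_r(T))=\frac12w_r(\tau)$, and (i) follows.

The Kraus operators of $\cG^c$ are $\unit/\sqrt2$ and $\sqrt{p_{ae}/2}\,\ket e\bra a$. For a matrix $X$, put $\Sigma'=\norm X^2-|X_{11}|^2$. The quadratic form of the Choi matrix of $\cG^c$ at $X$ is at least $\frac12|\tr X|^2+\frac1{2n}\Sigma'$. By Cauchy--Schwarz, $|X_{11}|^2\le n(|\tr X|^2+\Sigma')$. The form is therefore at least $\norm X^2/(2n(n+1))\ge\norm X^2/(3n^2)$, which is (ii).
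\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\noindent\textbf{Setting up.} Product inputs that differ from the reference state in a single factor show that $\eta_\otimes\ge\eta_*$. The second inequality in \eqref{eq:main2} is Lemma~\ref{lem:petz}. It remains to prove the two lower bounds on $1-\eta_\otimes$.

Fix a state $\rho$ on $A_1\cdots A_N$. Let $\rho^{(j)}$ be the state after $\cE_1,\dots,\cE_j$ have acted, and put
\[
\omega=\rho^{(N)},\qquad D_{\rm in}=D\Big(\rho\Big\|\bigotimes_j\sigma_j\Big),\qquad D_{\rm out}=D\Big(\omega\Big\|\bigotimes_j\tau_j\Big).
\]
If we show that $D_{\rm out}\le\Gamma\,(D_{\rm in}-D_{\rm out})$ for every $\rho$, then $1-\eta_\otimes\ge1/(1+\Gamma)$.

\medskip\noindent\textbf{Notations.} In a quantity attached to the $j$th factor, the system $U$ consists of all the other factors. Put $\Delta_j=\Delta_{\cE_j}(\rho^{(j-1)})$. By \eqref{eq:loss},
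\begin{equation}\label{eq:tele}
D_{\rm in}-D_{\rm out}=\sum_j\Delta_j .
\end{equation}
Let $\gamma_2=1-\max_j\echi(\cE_j,\sigma_j)$. If $\gamma_2=0$, both bounds are trivial by Lemma~\ref{lem:petz}, so we assume $\gamma_2>0$. Lemmas~\ref{lem:lossQ} and~\ref{lem:mono} give
\begin{equation}\label{eq:Qbounds}
Q_{\sigma_j}(\rho^{(j-1)})\le\frac{4\Delta_j}{\pi\gamma_2},\qquad
Q_{\tau_j}(\omega)\le Q_{\tau_j}(\rho^{(j)})\le\frac{4\Delta_j}{\pi\gamma_2}.
\end{equation}

\medskip\noindent\textbf{Case (I): a lower bound $\tau_j\ge\lambda\unit$ is given.} Apply Lemma~\ref{lem:LSI} to the canonical purification of $\omega$, and then use \eqref{eq:tele} and \eqref{eq:Qbounds}:
\[
D_{\rm out}\le\Big(32+2\log\frac1\lambda\Big)\sum_jQ_{\tau_j}(\omega)\le\frac{4\big(32+2\log(1/\lambda)\big)}{\pi\gamma_2}\,(D_{\rm in}-D_{\rm out}).
\]
Since $\lambda\le1/2$, this proves part (ii) of the theorem.

\medskip\noindent\textbf{Case (II): arbitrary reference states.} Let $\cG_j$ be the channel that Lemma~\ref{lem:G} associates with $\tau_j$. In place of Lemma~\ref{lem:LSI} we use the following inequality, which is proved at the end of this section.

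\begin{lemma}\label{lem:entropy}
For every state $\omega$ on $B_1\cdots B_N$,
\begin{equation}\label{eq:entropy}
D\Big(\omega\Big\|\bigotimes_j\tau_j\Big)\le2\sum_j\Delta_{\cG_j}(\omega)+C\log d\sum_jQ_{\tau_j}(\omega).
\end{equation}
\end{lemma}

Assume $\eta_*<1$ and fix $j$. We compare $\Delta_{\cG_j}(\omega)$ with $\Delta_j$. Let $\psi$ be the canonical purification of $\rho^{(j-1)}$, decomposed at the $j$th site, so that $q=Q_{\sigma_j}(\rho^{(j-1)})$. Let $\psi'$ be its image under a Stinespring isometry of $\cE_j$ with an environment of dimension at most $d^2$. Let $\psi''$ be the image of $\psi'$ under the isometry of $\cG_j$.

Lemma~\ref{lem:site} and Lemma~\ref{lem:channel}(i) give
\[
W(\psi)-W(\psi')\le F(\psi)-F(\psi')+Cq\log d=\Delta_j+Cq\log d .
\]
Lemma~\ref{lem:drift} and Lemma~\ref{lem:channel}(ii) give $W(\psi')\le\eta_*W(\psi)+Cq\log d$. Combining the two,
\begin{equation}\label{eq:Wbound}
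(1-\eta_*)W(\psi')\le\eta_*\big(W(\psi)-W(\psi')\big)+Cq\log d\le\Delta_j+Cq\log d .
\end{equation}
Next, $F_0(\psi'')\ge F_0(\psi')-q\log(3d^2)$ by Lemma~\ref{lem:G}(ii) and Lemma~\ref{lem:channel}(iii). Since $W(\psi'')\ge0$, Lemma~\ref{lem:site} gives
\begin{equation}\label{eq:Gloss}
\Delta_{\cG_j}(\rho^{(j)})=F(\psi')-F(\psi'')\le W(\psi')+Cq\log d .
\end{equation}
The state $\omega$ arises from $\rho^{(j)}$ by channels on the other factors. By Lemma~\ref{lem:mono} and \eqref{eq:Qbounds}, \eqref{eq:Wbound} and \eqref{eq:Gloss},
\[
\Delta_{\cG_j}(\omega)\le\Delta_{\cG_j}(\rho^{(j)})\le\frac{C\log d}{(1-\eta_*)\gamma_2}\,\Delta_j .
\]
Insert this and \eqref{eq:Qbounds} into \eqref{eq:entropy}, and sum using \eqref{eq:tele}:
\[
D_{\rm out}\le\frac{C\log d}{(1-\eta_*)\gamma_2}\,(D_{\rm in}-D_{\rm out}).
\]
Finally, $\gamma_2\ge(1-\eta_*)/2$ by Lemma~\ref{lem:petz}. This proves part (i) of the theorem, given Lemma~\ref{lem:entropy}.

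\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
Let $\psi\in\bigotimes_j(B_j\otimes\bar B_j)$ be the canonical purification of $\omega$. Put $q_j=Q_{\tau_j}(\omega)$ and $k=\sum_jq_j$. We shall re-encode each purified site so that, up to small errors, a subsystem $K_j$ carries $F_0$ and $K_jB_j$ carries $F_0+W$. Strong subadditivity can then be applied with all the $K_j$ held fixed.

\smallskip\noindent\emph{Step (I): re-encoding one site.} We drop the index $j$ and write $\tau=\sum_{a=1}^nt_a\ket a\bra a$ and $\Omega=\sum_a\sqrt{t_a}\ket a_B\ket a_{\bar B}$. Let $K$ have an orthonormal basis consisting of $\ket0$ and the vectors $\ket{a,b}$, $1\le a,b\le n$. Let $\bar B'$ be a second copy of $\bar B$. In $K\otimes B\otimes(\bar B\oplus\bar B')$ consider the unit vector
\[
\Omega':=\frac1{\sqrt2}\sum_a\sqrt{t_a}\,\ket0_K\ket a_B\ket a_{\bar B'}+\frac1{\sqrt{2n}}\sum_{a,b}\sqrt{t_b}\,\ket{a,b}_K\ket a_B\ket b_{\bar B}.
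\]
It is orthogonal to $\ket0\otimes B\otimes\bar B$. Hence there is an isometry $\mathsf S$ on $B\otimes\bar B$ with $\mathsf S\Omega=\Omega'$ and $\mathsf Sv=\ket0\otimes v$ for all $v\perp\Omega$. This isometry acts on both halves of the purification and need not come from a channel on $B$.

We now have four \emph{descriptions} of the site. Each consists of an isometry on $B\otimes\bar B$ and a choice of left system, the remaining factors forming the right system:
\begin{center}
\begin{tabular}{lll}
label&isometry&left system\\\hline
$B$&the identity&$B$\\
$\cG$&the Stinespring isometry of $\cG$&the output of $\cG$\\
$KB$&$\mathsf S$&$KB$\\
$K$&$\mathsf S$&$K$
\end{tabular}
\end{center}
In each description the distinguished vector is the image of $\Omega$.

\smallskip\noindent\emph{Step (II): comparing the descriptions.} Take any vector $x\otimes\Omega+Y$ in $U\otimes\bar U\otimes B\otimes\bar B$, with its associated $\xi$, $M$, $q$, $F_0$ and $W$. Let $F[m]$ be the value of $F$ on its image in the description $m$. By Lemmas~\ref{lem:site}, \ref{lem:channel} and~\ref{lem:G}(i),
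\begin{equation}\label{eq:m1}
F[B]=F_0+W+O(q),\qquad F[\cG]\le F_0+\tfrac12W+Cq\log d .
\end{equation}

In the other two descriptions, the image of $Y$ is $\ket0\otimes Y$. The left marginal of $\Omega'$ commutes with $\ket0\bra0_K$, and its right marginal commutes with the projection onto $\bar B$. Only these two blocks enter the formula of Lemma~\ref{lem:site}.

For $KB$ the blocks are $\tau/2$ and $\Omega_{\bar B}/2$. Hence
\[
F[KB]=\tr\xi\log\xi+\bra Y\log(\xi+2\tau^{-1}M_1)\ket Y+O(q),\qquad
M_1=\tfrac12x_{\bar U}\otimes\Omega_{\bar B}+Y_{\bar U\bar B}.
\]
Since $M\le2M_1\le2M$, we obtain
\begin{equation}\label{eq:m2}
F[KB]=F_0+W+O(q).
\end{equation}

For $K$ the blocks are $1/2$ and $\unit_B\otimes\Omega_{\bar B}/(2n)$. Hence
\[
F[K]\ge\tr\xi\log\xi+\bra Y\log(\xi+M_2)\ket Y-31q,\qquad
M_2=\tfrac1{2n}x_{\bar U}\otimes\unit_B\otimes\Omega_{\bar B}+Y_{\bar UB\bar B}.
\]
The operator $J=\frac1{2n}Y_{\bar U\bar B}\otimes\unit_B$ has trace $q/2$ and satisfies $M_2+J\ge M/(2n)$. Lemma~\ref{lem:stab}, applied to $Y$ as a matrix across the cut $U:\bar UB\bar B$, allows us to add $J$ to $M_2$ at a cost of $q/2$. Therefore
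\begin{equation}\label{eq:m3}
F[K]\ge F_0-Cq\log d .
\end{equation}

By \eqref{eq:m1}--\eqref{eq:m3}, for arbitrary $U$ and $\bar U$,
\begin{equation}\label{eq:local}
F[\cG]\le\tfrac12F[KB]+\tfrac12F[K]+Cq\log d,\qquad F[KB]\le F[B]+Cq .
\end{equation}

\smallskip\noindent\emph{Step (III): all sites.} Choose a description $m_j$ for each site and apply the corresponding isometries to $\psi$. Let $D[m_1,\dots,m_N]$ be the relative entropy of the joint left marginal to the product of the reference states.

As a function of $m_j$ alone, this is $F[m_j]$ plus a constant, where $U$ and $\bar U$ are the left and right systems of the other sites. Isometries on the other sites do not change $q_j$. We may therefore apply \eqref{eq:local} at one site after another. For $I\subset\{1,\dots,N\}$, let $f(I)$ be the value of $D[\,\cdot\,]$ with the description $KB$ on $I$ and $K$ elsewhere. We obtain
\begin{align}
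D[\cG,\dots,\cG]&\le2^{-N}\sum_If(I)+Ck\log d,\label{eq:g1}\\
f(\{1,\dots,N\})&\le D[B,\dots,B]+Ck.\label{eq:g2}
\end{align}

All the numbers $f(I)$ refer to the single vector $(\bigotimes_j\mathsf S_j)\psi$. Each equals $-S(K_1\cdots K_NB_I)$ plus a sum of one-site terms, the $j$th of which depends only on whether $j\in I$. Strong subadditivity gives
\begin{equation}\label{eq:g3}
f(I)+f(I^c)\le f(\{1,\dots,N\})+f(\emptyset).
\end{equation}
In the description $K$, the component orthogonal to $\Omega_j'$ has $K_j$ in the state $\ket0$. This is an eigenvector of the reference state with eigenvalue $1/2$, whatever $\tau_j$ is. So Lemma~\ref{lem:LSI} applies with $\lambda=1/2$, and
\begin{equation}\label{eq:g4}
f(\emptyset)\le34k .
\end{equation}
Combining \eqref{eq:g1}--\eqref{eq:g4}, we find
\[
D[\cG,\dots,\cG]\le\tfrac12D[B,\dots,B]+Ck\log d .
\]

Finally, $D[B,\dots,B]=D(\omega\|\bigotimes_j\tau_j)$. Applying the channels $\cG_j$ one at a time and using \eqref{eq:loss} and Lemma~\ref{lem:mono}, we get
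\[
D[B,\dots,B]-D[\cG,\dots,\cG]\le\sum_j\Delta_{\cG_j}(\omega).
\]
The last two displays imply \eqref{eq:entropy}.
\end{proof}

\section{Application to total correlation and entropy decay}\label{sec:corr}

The \emph{total correlation} of a state $\rho$ on $A_1\cdots A_N$ with marginals $\rho_j$ is
\[
\mathsf T(\rho):=\sum_jS(\rho_j)-S(\rho)=D\Big(\rho\Big\|\bigotimes_j\rho_j\Big).
\]
For $N=2$ it is the mutual information. Its reference state varies with $\rho$, so a contraction bound for $\mathsf T$ calls for the uniformity of Theorem~\ref{thm:main}(i). Let
\[
\eta_{\tr}(\cE):=\sup_{\rho\ne\rho'}\frac{\norm{\cE(\rho)-\cE(\rho')}_1}{\norm{\rho-\rho'}_1}.
\]
Hirche and Tomamichel \cite{HT} proved that $\eta(\cE,\sigma)\le\eta_{\tr}(\cE)$ for every channel $\cE$ and every $\sigma$.

\begin{coro}\label{cor:TC}
There is a universal $c>0$ with the following property. If the channels $\cE_j$ have input and output dimensions between $2$ and $d$, and $\eta_{\tr}(\cE_j)\le1-\gamma$ with $\gamma>0$, then every state $\rho$ satisfies
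\begin{equation}
\mathsf T\big((\cE_1\otimes\cdots\otimes\cE_N)(\rho)\big)\le\Big(1-\frac{c\gamma^2}{\log d}\Big)\mathsf T(\rho).
\end{equation}
Conversely, if $\eta_{\tr}(\cE)=1$, then for each $N\ge2$ some state satisfies $\mathsf T(\cE^{\otimes N}(\rho))=\mathsf T(\rho)>0$.
\end{coro}

\begin{proof}
Mix $\rho$ with a small amount of the maximally mixed state, and each $\cE_j$ with a small amount of the completely depolarizing channel. This does not increase $\eta_{\tr}(\cE_j)$, and $\mathsf T$ is continuous. We may thus assume that all $\rho_j$ and $\cE_j(\rho_j)$ have full rank. Now apply Theorem~\ref{thm:main}(i) with $\sigma_j=\rho_j$.

If $\eta_{\tr}(\cE)=1$, then by compactness there are orthogonal states $\varphi_0,\varphi_1$ with orthogonal outputs. The state $\frac12(\varphi_0^{\otimes N}+\varphi_1^{\otimes N})$ has total correlation $(N-1)\log2$ both before and after the channel.
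\end{proof}

For semigroups, the square in \eqref{eq:main} does not affect the rate of decay, because the time step can be chosen freely. No detailed balance condition is needed.

\begin{coro}
There is a universal $c>0$ with the following property. Let $(e^{t\mathcal L_j})_{t\ge0}$ be quantum Markov semigroups in dimensions between $2$ and $d$, with full-rank invariant states $\sigma_j$. Suppose that $\eta(e^{t\mathcal L_j},\sigma_j)\le e^{-at}$ for all $t\ge0$ and all $j$, where $a>0$. Then, with $\sigma=\bigotimes_j\sigma_j$, every state $\rho$ satisfies
\begin{equation}
D\Big(\Big(\bigotimes_je^{t\mathcal L_j}\Big)(\rho)\Big\|\sigma\Big)\le2\exp\Big(-\frac{c\,a\,t}{\log d}\Big)D(\rho\|\sigma),\qquad t\ge0 .
\end{equation}
\end{coro}

\begin{proof}
By Theorem~\ref{thm:main}(i), each time interval of length $1/a$ multiplies the relative entropy by at most $\theta=1-c/\log d$. Decreasing $c$ if necessary, we may assume $\theta\ge1/2$. Then $\theta^{\lfloor at\rfloor}\le2\theta^{at}\le2e^{-cat/\log d}$.
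\end{proof}

\section{Two qubit channels}\label{sec:examples}

The following examples show that neither the complete SDPI constant nor $\echi$ alone can yield Theorem~\ref{thm:main}(i).

\subsection{Amplitude damping channel}\label{sec:AD}

For $0<t<1$, let $\mathcal A_t$ be the channel with Kraus operators $\ket0\bra0+\sqrt t\,\ket1\bra1$ and $\sqrt{1-t}\,\ket0\bra1$. Its action on Bloch vectors gives $\eta_{\tr}(\mathcal A_t)=\sqrt t$. By Theorem~\ref{thm:main}(i),
\[
\eta\Big(\mathcal A_t^{\otimes N},\bigotimes_j\sigma_j\Big)\le1-c(1-t)^2
\]
for all $N$ and all full-rank qubit states $\sigma_j$.

By contrast, for $\sigma=\operatorname{diag}(1-p,p)$ with $0<p<1$, the complete constant is
\begin{equation}\label{eq:cb}
\sup_{U,\ \rho_{UA}}\frac{D\big(\mathcal A_t(\rho)\,\|\,\rho_U\otimes\mathcal A_t(\sigma)\big)}{D(\rho\,\|\,\rho_U\otimes\sigma)}=1 .
\end{equation}
To see this, let $U$ be a qubit and take
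\[
\rho=\operatorname{diag}(1-\eps,\eps)\otimes\sigma+s\big(\ket{01}\bra{10}+\ket{10}\bra{01}\big).
\]
Write $\kappa(u,v)=(\log u-\log v)/(u-v)$. As $s\to0$, the ratio in \eqref{eq:cb} tends to
\[
\frac{t\,\kappa\big((1-\eps)tp,\ \eps(1-tp)\big)}{\kappa\big((1-\eps)p,\ \eps(1-p)\big)} .
\]
As $\eps\to0$, the numerator and the denominator are both asymptotic to $p^{-1}\log(1/\eps)$, which proves \eqref{eq:cb}. A related obstruction for logarithmic Sobolev inequalities with a reference system appears in \cite{BR}.

In this example $\rho_A=\sigma$, so both divergences are mutual informations. Damping one of two qubits may therefore remove an arbitrarily small fraction of their mutual information. Damping both always removes a fixed fraction, by Corollary~\ref{cor:TC}.

\subsection{Z-channel}\label{sec:Z}

Let $0<\lambda\le1/2$ and $1/2\le s<1$. Let $\cE$ measure in the computational basis, keep the outcome $1$, and turn the outcome $0$ into $1$ with probability $(1-s)\lambda/(1-s\lambda)$. It maps $\sigma=\operatorname{diag}(1-s\lambda,s\lambda)$ to $\tau=\operatorname{diag}(1-\lambda,\lambda)$, and
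\[
\echi(\cE,\sigma)=\frac{s(1-\lambda)}{1-s\lambda}\le s .
\]
The input $\ket1\bra1$ gives
\[
1-\eta(\cE,\sigma)\le1-\frac{\log(1/\lambda)}{\log(1/(s\lambda))}\le\frac{\log(1/s)}{\log(1/\lambda)}\le\frac{2\big(1-\echi(\cE,\sigma)\big)}{\log(1/\lambda)} .
\]
Thus the first inequality in \eqref{eq:main2} is optimal up to a constant factor, already for one classical bit.

\section{Conclusion and outlook}\label{sec:outlook}

Exact tensorization of the SDPI constant fails for the quantum relative entropy, but Theorem~\ref{thm:main} shows that the strong data processing inequality itself survives tensor products. The resulting constant depends only on the local constants and the local dimension. The proof uses each channel through two linear conditions: the $\chi^2$ contraction studied by Cao and Lu, and the drift condition.

Several quantitative questions remain open. We do not know whether $(1-\eta_*)^2$ can be replaced by $1-\eta_*$ in \eqref{eq:main}, or whether the factor $\log d$ can be removed. Our bounds also concern the distance of $\eta_\otimes$ from one. They do not show that $\eta_\otimes$ tends to zero with $\eta_*$ in a fixed dimension, uniformly in the reference states. That would seem to require a version of Lemma~\ref{lem:site} in which the error terms shrink under very noisy channels.

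\end{document}
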